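\documentclass{llncs}
\usepackage{amsmath,amssymb}
\newcommand{\E}{\mathrm{E}}
\newcommand{\PR}{\mathbf{Pr}}
\newcommand{\dens}{\mathrm{dens}}
\newcommand{\tn}[1]{{|\!|\!|#1|\!|\!|}}

\title{Optimal Dimension Reductions in $O(N\log N)$ Time Using Randomized Hadamard Transforms}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}

\begin{document}
\maketitle

\begin{abstract}
Random projections compress $n$ points of $\mathbb{R}^N$ to $k=O(\epsilon^{-2}\log n)$ numbers each, from which all $l_\alpha$ distances ($0<\alpha\le2$) can be estimated within a factor $1\pm\epsilon$. A dense projection costs $Nk$ operations per point. Even for $\alpha=2$, previous fast transforms either enlarge $k$ by logarithmic factors or cease to be fast once $\log n$ exceeds about $\sqrt N$.

We remove both restrictions. A constant number of randomized Hadamard transforms, followed by sampling $k$ coordinates, satisfies the Johnson--Lindenstrauss lemma with $k=O(\epsilon^{-2}\log n)$ for all $n$ and $\epsilon$. It takes $O(N\log N)$ time, and a blocked version takes $O(N\log k)$. The same matrix is a restricted isometry, and satisfies Gordon's theorem, with as few rows as a Gaussian matrix up to a constant factor. The main step is an uncertainty principle without logarithmic loss for $HD_2HD_1H$, proved with Brouwer's fixed point theorem.

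For every $\alpha<2$ and fixed $\epsilon$, we also obtain stable random projections in nearly linear time, to which Li's quantile estimator applies unchanged.
\end{abstract}

\section{Introduction}

The method of \emph{stable random projections} \cite{Indyk,Li} has two computational steps: projecting the data, and estimating distances from the projections. Li \cite{Li} reduced the second step to selecting a quantile. This paper is about the first.

\subsection{Pairwise Distances in High-dimensional Data}

Consider $n$ points in $\mathbb{R}^N$. As in \cite{Li}, the $l_\alpha$ distance between two points with difference $x$ is
\[
d_{(\alpha)}(x)=\sum_{i=1}^N|x_i|^\alpha,\qquad 0<\alpha\le2 .
\]
Clustering, nearest neighbor search and kernel methods use the data through these distances. Storing all of them takes $O(n^2)$ space, and recomputing one takes $O(N)$ time. When $n$ and $N$ are both large, one prefers to keep a short summary of each point.

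\subsection{Stable Random Projections}

Let $S(\alpha,d)$ be the law with characteristic function $\exp(-d|t|^\alpha)$. If a $k\times N$ matrix $\Phi$ has independent $S(\alpha,1)$ entries, then $\Phi x$ consists of $k$ independent samples from $S(\alpha,d_{(\alpha)}(x))$. A sample quantile of their absolute values determines $d_{(\alpha)}(x)$ within $1\pm\epsilon$, except with probability $2\exp(-c_\alpha k\epsilon^2)$ \cite{Li}. So $k=O(\epsilon^{-2}\log n)$ suffices for all pairs.

For $\alpha=2$ one can use the Euclidean norm of $\Phi x$ instead. This gives the Johnson--Lindenstrauss (JL) lemma \cite{JL}. Its value of $k$ is optimal, except when $k$ is close to the trivial bound $\min\{n,N\}$ \cite{JW,LN,Jain}.

A distance is now estimated in $O(k)$ time, but projecting one point costs $O(Nk)$.

\section{The Fast Projection Problem}

Write $|x|$ for the Euclidean norm. Since the work of Ailon and Chazelle \cite{AC}, the goal for $\alpha=2$ has been a random matrix with three properties:
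\begin{itemize}
\item It has the optimal number of rows, $k=O(\epsilon^{-2}\log n)$.
\item It can be applied to a vector in $O(N\log N)$ operations.
\item Both statements hold for all $n$ and $\epsilon$.
\end{itemize}

\subsection{Several Previous Transforms}

In the table, $s=\log n$, $\gamma>0$ is fixed, and constant factors are omitted.
\begin{center}\small
\begin{tabular}{l|l|l}
Transform & Rows $k$ & Time per vector\\\hline
Dense \cite{JL} & $\epsilon^{-2}s$ & $Nk$\\
Sparse \cite{KN} & $\epsilon^{-2}s$ & $Ns/\epsilon$\\
Ailon--Chazelle \cite{AC} & $\epsilon^{-2}s$ & $N\log N+ks^2$\\
Ailon--Liberty \cite{AL1} & $\epsilon^{-2}s$ & $N\log k$, if $k\le N^{1/2-\gamma}$\\
Krahmer--Ward \cite{KW} & $\epsilon^{-2}s\,\mathrm{polylog}\,N$ & $N\log N$\\
Jain et al.\ \cite{JPSSS} & $\epsilon^{-2}s$ & $N\log N+\min\{Ns,\ ks\,\mathrm{polylog}\,N\}$\\\hline
This paper & $\epsilon^{-2}s$ & $N\log k$
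\end{tabular}
\end{center}
To our knowledge, no earlier transform was shown to have all three properties.

\subsection{The Issue of Logarithmic Factors}

The hardest case is $\log n$ proportional to $N$. Then the points may include a net of all $cN$-sparse unit vectors, and the transform must preserve all these vectors at once. A subsampled Hadamard matrix cannot do so: it needs an extra logarithmic factor in the number of rows \cite{BLLMR}. The chaining arguments used for such matrices \cite{RV,HR} also lose powers of $\log N$. We need an argument whose losses depend only on the fraction of nonzero coordinates.

\subsection{Our Main Results}

After padding with zeros, we may assume that $N$ is a power of two. Let $H$ be the Walsh--Hadamard matrix. It is symmetric and orthogonal, has entries $\pm N^{-1/2}$, and is applied in $O(N\log N)$ operations. A \emph{sign matrix} is a diagonal matrix with independent uniform $\pm1$ entries. For $1\le k\le N$ put
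\begin{equation}\label{eq:Phi}
W_r=HD_r\,HD_{r-1}\cdots HD_1,\qquad \Phi=\sqrt{N/k}\;P\,W_r .
\end{equation}
Here the $D_i$ are sign matrices, $P$ selects a uniformly random set of $k$ coordinates, and all are independent. The letters $c,C$ denote positive absolute constants, which may change from line to line.

\begin{theorem}\label{thm:main}
Let $r\ge63$. There is an event $\mathcal{E}$ of probability at least $1-N^{-9}$, determined by the sign matrices alone, such that for every $k\le N$, every $x$ with $|x|=1$ and every $t>0$,
\[
\PR\Big(\big|\,|\Phi x|-1\big|>t\ \Big|\ \mathcal{E}\Big)\le2\exp(-ckt^2).
\]
\end{theorem}

Up to the value of $c$, this is the tail bound of a Gaussian matrix. By the union bound, if $k\ge C\epsilon^{-2}\log(n/\delta)$, then $\Phi$ preserves all distances among $n$ given points within $1\pm\epsilon$, with probability at least $1-\delta-N^{-9}$.

The event $\mathcal{E}$ does not depend on the data, so the term $N^{-9}$ is paid only once. The conditional law of $\Phi$ has no such term. As with restricted isometries in general, we do not know how to certify $\mathcal{E}$ efficiently.

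Theorem \ref{thm:main} rests on an uncertainty principle. Let $\rho_m(U)$ be the largest operator norm of an $m\times m$ submatrix of $U$.

\begin{theorem}\label{thm:up}
With probability at least $1-N^{-10}$, the matrix $U=HD_2HD_1H$ satisfies
\begin{equation}\label{eq:up}
\rho_m(U)\le C\,(m/N)^{1/17}\qquad\text{for all }1\le m\le N .
\end{equation}
\end{theorem}

Three Hadamard factors are necessary here. Let $b$ be the largest power of two not exceeding $\frac12\log_2N$. With probability tending to one, $D$ equals $+1$ on some dyadic block of $b$ coordinates. If $y$ is the indicator of that block, then $x=Hy$ has $N/b$ nonzero entries and $HDHx=x$. Thus $\rho_{N/b}(HDH)=1$.

Section \ref{sec:H} analyzes the transform, and Section \ref{sec:stable} treats all $0<\alpha\le2$.

\section{The Iterated Hadamard Transform}\label{sec:H}

It is convenient to use the normalized quantities
\[
\langle x,y\rangle=\frac1N\sum_ix_iy_i,\qquad \|x\|_p=\Big(\frac1N\sum_i|x_i|^p\Big)^{1/p},\qquad\dens(x)=\frac{\#\{i:x_i\ne0\}}N .
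\]
We write $\|x\|=\|x\|_2$, and $x\cdot y$ for the usual dot product. Products of vectors, and scalar functions of vectors, are taken coordinatewise. The \emph{$m$-head} of $x$ keeps its $m$ largest entries in absolute value and sets the others to zero.

We use three standard facts.
\begin{itemize}
\item[(F1)] Hoeffding's inequality: for a sign matrix $D$,
\[
\PR(|\langle a,Db\rangle|>t)\le2\exp\big(-Nt^2/(2\|ab\|^2)\big).
\]
\item[(F2)] Convex concentration \cite[Theorem 6.10]{BLM}: if $f$ is convex and $L$-Lipschitz for $|\cdot|$, and $\sigma$ is a vector of independent signs, then
\[
\PR(f(\sigma)>\E f(\sigma)+t)\le\exp(-t^2/(8L^2)).
\]
\item[(F3)] Nets \cite[Chapter 4]{Ver}: there is a set $\mathcal{S}_m$ of at most $(9eN/m)^m$ vectors, each $m$-sparse with $\|\cdot\|=1$, that contains a $\frac14$-net of the unit sphere of every $m$-dimensional coordinate subspace. Hence $\rho_m(U)\le2\max_{x,w\in\mathcal{S}_m}|\langle w,Ux\rangle|$, and the $m$-head of $y$ has norm at most $2\max_{w\in\mathcal{S}_m}|\langle w,y\rangle|$.
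\end{itemize}

In the next three subsections $R$ is an integer with $R_*\le R\le N^{1/17}$, where $R_*$ is a sufficiently large absolute constant. We put $\nu_l=R+l$ for $l=0,1,2,\dots$.

\subsection{Transforms of Sparse Vectors}

We cut a vector into slices according to the size of its entries. Let $\omega_l(a)=(1-|a-l|)_+$ for $l\ge1$, and $\omega_0(a)=\min\{1,(1-a)_+\}$. Define
\[
\phi_l(t)=t\,\omega_l(\log|t|),\qquad\phi_l(0)=0 .
\]
Then $\sum_l\phi_l(t)=t$. Each $\phi_l$ is $2$-Lipschitz and bounded by $e^{l+1}$. For $l\ge1$ it vanishes when $|t|\le e^{l-1}$.

A slice of height $e^l$ can occupy about $Ne^{-2l}$ coordinates. For the transform of a sparse vector, the slice can be described approximately with far fewer bits than that. Let $L\ge0$ be the largest $l$ with $Ne^{-2l}\ge\nu_l^{10}$.

\begin{lemma}\label{lem:net}
For $0\le l\le L$ there is a set $\mathcal{N}_l$ of vectors $q$, each with $\|q\|_\infty\le e^{l+1}$ and $\dens(q)\le Ce^{-2l}$, such that
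\[
\log\#\mathcal{N}_l\le CNe^{-2l}\nu_l^{-9}
\]
and the following holds. If $\|z\|\le2$ and $\dens(z)\le\nu_l^{-14}$, then $\|\phi_l(Hz)-q\|\le C\nu_l^{-2}$ for some $q\in\mathcal{N}_l$. For $l>L$, every such $z$ has $\phi_l(Hz)=0$.

\textbf{Proof:} See Appendix \ref{app:net}. $\Box$
\end{lemma}

\subsection{Randomizing All Slices at Once}

We group the slices into wide bands. For $j\ge1$ put $R_j=2^{j-1}R$. Let $\chi_j(a)$ be $0$ for $a\le R_j$, be $1$ for $a\ge R_{j+1}$, and be linear in between. Put $\chi_0=1$. For $j\ge0$ define
\[
T_j(t)=t\,\chi_j(\log|t|),\qquad\Delta_j=T_j-T_{j+1}.
\]
Let $\mathcal{G}$ be the set of all vectors
\begin{equation}\label{eq:G}
g=\sum_{j\ge0}\Delta_j(Hz_j),\qquad\|z_j\|\le2,\quad\dens(z_j)\le(R+R_{j+2})^{-14}.
\end{equation}
Only finitely many terms are nonzero. The set $\mathcal{G}$ is deterministic.

\begin{lemma}\label{lem:gauss}
With probability at least $1-N^{-12}$, a sign matrix $D$ satisfies
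\[
|\langle DHx,g\rangle|\le\frac CR\,(1+\|g\|)
\]
for all $g\in\mathcal{G}$ and all $x$ with $\|x\|=1$ and $\dens(x)\le R^{-4}$.

\textbf{Proof:} See Appendix \ref{app:gauss}. $\Box$
\end{lemma}

\subsection{The Uncertainty Principle}

We must bound $\langle w,Ux\rangle=\langle v,Hu\rangle$ for sparse $x$ and $w$, where $u=D_1Hx$ and $v=D_2Hw$. We expand $u$ and $v$ in bands. In each pair of bands, other than the lowest pair, the higher one is sparse, so its transform has the form allowed in (\ref{eq:G}).

Let $K$ be the function that clips a number to $[-\lambda,\lambda]$, where $\lambda=2(3R)^7$. Define
\[
\Pi(u)=\Delta_0\big(H(u-Ku)\big)+\sum_{j\ge1}\Delta_j(HT_ju),\qquad\Pi'(v)=\sum_{j\ge0}\Delta_j(HT_{j+1}v).
\]

\begin{lemma}\label{lem:para}
The maps $\Pi$ and $\Pi'$ are continuous and send the ball $\{\|u\|\le2\}$ into $\mathcal{G}$. For all $u,v$ in this ball,
\[
\big|\langle v,Hu\rangle-\langle\Delta_0v,HKu\rangle-\langle v,\Pi(u)\rangle-\langle u,\Pi'(v)\rangle\big|\le C/R .
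\]
\textbf{Proof:} See Appendix \ref{app:para}. $\Box$
\end{lemma}

A direct use of Lemma \ref{lem:gauss} now leaves the norms of $\Pi(u)$ and $\Pi'(v)$, and we have no bound on them that is independent of $N$. But that lemma says that a small move makes $u$ almost orthogonal to any one element of $\mathcal{G}$, however long. The same holds for $v$. Each move changes the target of the other, so we look for a fixed point.

\medskip\noindent\textbf{Proof of Theorem \ref{thm:up}:}
Fix $R$ and let $m=\lfloor N/R^{17}\rfloor$. For $x,w\in\mathcal{S}_m$ put $u=D_1Hx$ and $v=D_2Hw$.

Since $K$ is odd, $\langle\Delta_0v,HKu\rangle=\langle H\Delta_0v,D_1KHx\rangle$. Condition on $D_2$ and apply (F1), using $\|H\Delta_0v\|\le1$ and $\|KHx\|_\infty\le\lambda$. This gives
\begin{equation}\label{eq:flat}
|\langle\Delta_0v,HKu\rangle|\le1/R
\end{equation}
except with probability $2\exp(-cN/R^{16})$. We have $\log\#\mathcal{S}_m\le CNR^{-17}\log R$. So, as $R_*$ is large, (\ref{eq:flat}) holds for all $x,w\in\mathcal{S}_m$ except with probability $2\exp(-cN^{1/17})\le N^{-12}$. Assume this, and assume that $D_1$ and $D_2$ both satisfy Lemma \ref{lem:gauss}. Write $\eta\le\frac12$ for the number $C/R$ in that lemma.

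Fix $x,w\in\mathcal{S}_m$. For $\|u'\|,\|v'\|\le2$, put $g=\Pi(u')$, $g'=\Pi'(v')$ and
\[
F(u',v')=\Big(u-\frac{\langle u,g'\rangle}{1+\|g'\|^2}\,g',\ \ v-\frac{\langle v,g\rangle}{1+\|g\|^2}\,g\Big).
\]
Each correction has norm at most $\eta\sup_{a\ge0}a(1+a)/(1+a^2)\le2\eta$. Thus $F$ is a continuous map of a product of two closed balls into itself. By Brouwer's theorem it has a fixed point $(u',v')$. At this point $\|u'-u\|\le2\eta$, $\|v'-v\|\le2\eta$, and
\[
|\langle u',\Pi'(v')\rangle|=\frac{|\langle u,g'\rangle|}{1+\|g'\|^2}\le2\eta,\qquad|\langle v',\Pi(u')\rangle|=\frac{|\langle v,g\rangle|}{1+\|g\|^2}\le2\eta .
\]
Apply Lemma \ref{lem:para} to $(u',v')$. Then use that $\Delta_0$ and $K$ are $2$-Lipschitz, and finally (\ref{eq:flat}):
\[
|\langle v,Hu\rangle|\le|\langle v',Hu'\rangle|+6\eta\le|\langle\Delta_0v',HKu'\rangle|+\frac CR\le\frac{C'}R .
\]
By (F3), $\rho_m(U)\le C/R$ except with probability $3N^{-12}$.

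Take the union over all $R$. For general $m$, use $R=\lfloor(N/m)^{1/17}\rfloor$ and the monotonicity of $\rho_m$ in $m$. If this $R$ is less than $R_*$, then (\ref{eq:up}) follows from $\rho_m(U)\le1$. $\Box$

\subsection{Error (Tail) Bounds}

A constant number of repetitions improves the exponent $1/17$ to the optimal $1/2$, for any fixed pair of vectors.

\begin{lemma}\label{lem:subg}
Let $r\ge63$. There is an event $\mathcal{E}$ of probability at least $1-N^{-9}$, determined by the sign matrices, such that for all $x,w$ with $\|x\|=\|w\|=1$ and all $s\ge1$,
\[
\PR\Big(|\langle w,W_rx\rangle|>C\sqrt{s/N}\ \Big|\ \mathcal{E}\Big)\le e^{-s}.
\]
\textbf{Proof:} See Appendix \ref{app:subg}. $\Box$
\end{lemma}

So $W_rx$ is a subgaussian vector, like a uniform point on the sphere. Sampling coordinates requires nothing more.

\begin{lemma}\label{lem:sample}
Let $Y$ be a random vector with $\|Y\|=1$, such that $\PR(|\theta\cdot Y|>C_0\sqrt s)\le e^{-s}$ whenever $|\theta|=1$ and $s\ge1$. Let $I$ be an independent uniform $k$-subset of the coordinates. Then for $s\ge1$, with probability at least $1-4e^{-s}$,
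\[
\Big|\frac1k\sum_{i\in I}Y_i^2-1\Big|\le C_1\max\Big\{\sqrt{\frac sk},\ \frac sk\Big\},
\]
where $C_1$ depends only on $C_0$.

\textbf{Proof:} See Appendix \ref{app:sample}. $\Box$
\end{lemma}

\noindent\textbf{Proof of Theorem \ref{thm:main}:}
Conditionally on $\mathcal{E}$, Lemma \ref{lem:subg} shows that $Y=\sqrt N\,W_rx$ satisfies the hypothesis of Lemma \ref{lem:sample}. Also $|\Phi x|^2=\frac1k\sum_{i\in I}Y_i^2$. For $a\ge0$ we have $|a^2-1|\ge\max\{|a-1|,|a-1|^2\}$. Hence $\big|\,|\Phi x|-1\big|\le C\sqrt{s/k}$ except with probability $4e^{-s}$. Adjusting constants gives the theorem. $\Box$

\subsection{Infinite Sets and Computational Efficiency}

For a set $\mathcal{X}$ of Euclidean unit vectors, let $\gamma(\mathcal{X})=\E\sup_{x\in\mathcal{X}}Z\cdot x$ be its Gaussian width, where $Z$ is a standard Gaussian vector. Gordon's theorem \cite{Gordon} carries over to $\Phi$ with no logarithmic loss.

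\begin{corollary}\label{cor:gordon}
Conditionally on $\mathcal{E}$, with probability at least $1-\delta$,
\[
\sup_{x\in\mathcal{X}}\big|\,|\Phi x|-1\big|\le C\,\frac{\gamma(\mathcal{X})+\sqrt{\log(2/\delta)}}{\sqrt k}.
\]
\textbf{Proof:} See Appendix \ref{app:cor}. $\Box$
\end{corollary}

In particular, $k=O(\epsilon^{-2}m\log(eN/m))$ rows give an $\epsilon$-restricted isometry on $m$-sparse vectors, for every $m$. Likewise, $k=O(\epsilon^{-2}m)$ rows embed a given $m$-dimensional subspace.

When $k$ is much smaller than $N$, working in blocks saves time.

\begin{corollary}\label{cor:logk}
For $2\le k\le N$ there is a random $k\times N$ matrix $\Psi$, applied in $O(N\log k)$ operations, such that
\[
\PR\big(\big|\,|\Psi x|-1\big|>\epsilon\big)\le2\exp(-ck\epsilon^2)\qquad\text{for all }|x|=1,\ 0<\epsilon<1 .
\]
\textbf{Proof:} See Appendix \ref{app:cor}. $\Box$
\end{corollary}

\section{Fast Stable Random Projections}\label{sec:stable}

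We return to general $\alpha$. The projections below are independent and nearly stable. They are cheap because they all read from one table of partial results, which is computed once for each input vector.

\begin{theorem}\label{thm:stable}
Let $0<\alpha\le2$ and $0<\eta<\frac12$. There is a random vector $\xi\in\mathbb{R}^N$ with two properties.
\begin{enumerate}
\item For every $x$, the distribution functions of $\xi\cdot x$ and of $S(\alpha,d_{(\alpha)}(x))$ differ by at most $\eta$ everywhere.
\item For independent copies $\xi_1,\dots,\xi_k$, the map $x\mapsto(\xi_j\cdot x)_{j\le k}$ is computed in $(N+k)\,(\eta^{-1}\log4N)^{C_\alpha}$ operations.
\end{enumerate}
\textbf{Proof:} See Appendix \ref{app:stable}. $\Box$
\end{theorem}

Fix $0<q<1$, for example the optimal quantile $q^*(\alpha)$ of \cite{Li}. The estimator of that paper is
\[
\hat d_{(\alpha),q}=\left(\frac{q\text{-Quantile}\{|\xi_j\cdot x|:\ j\le k\}}{q\text{-Quantile}\{|S(\alpha,1)|\}}\right)^\alpha .
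\]
The stable density is positive and continuous. So for $0<\epsilon<1$ the relative error is at most $\epsilon$, provided the empirical distribution function of the $\xi_j\cdot x$ is within $2c_{\alpha,q}\epsilon$ of the stable one. Take $\eta=c_{\alpha,q}\epsilon$. The Dvoretzky--Kiefer--Wolfowitz inequality \cite{Massart} says that an empirical distribution function deviates by more than $\eta$ from the true one with probability at most $2e^{-2k\eta^2}$. Therefore
\[
\PR\big(|\hat d_{(\alpha),q}-d_{(\alpha)}|>\epsilon\,d_{(\alpha)}\big)\le2\exp(-2c_{\alpha,q}^2k\epsilon^2).
\]
Thus $k=O(\epsilon^{-2}\log n)$ still suffices. For fixed $\alpha$ and $\epsilon$, the cost of all pairwise distances falls from $O(nNk+n^2k)$ to $O(nN\,\mathrm{polylog}\,N+n^2k)$.

\section{The Related Work}

The randomized Hadamard transform entered dimension reduction in \cite{AC}, and iterating it is not new. Ailon and Liberty \cite{AL1} iterated it to control the $l_4$ norm through convex concentration, for $k\le N^{1/2-\gamma}$. We use the same two tools. Ailon and Rauhut \cite{AR} proved optimal restricted isometry bounds for such products, for sparsity up to about $\sqrt N$. Three rounds are used in practice as a substitute for a random rotation \cite{AILRS}. Our contribution is an analysis that covers the whole range of parameters.

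A second line of work \cite{AL2,KW} derives JL bounds from restricted isometries, and \cite{ORS} extends it to Gordon's theorem. These results inherit the logarithmic factors of \cite{RV,HR,NPW}. The splitting into a head and a flat remainder in Appendix \ref{app:subg} comes from \cite{AL2,KW}. Bamberger and Krahmer \cite{BK} reach the optimal dimension over a wide range of parameters by embedding many points together with fast matrix multiplication. Our bounds are for a single vector.

Lemma \ref{lem:net} is Maurey's empirical method \cite{Carl}. It was applied to Fourier matrices in \cite{RV}, and one scale at a time in \cite{Bourgain,HR}. Lemma \ref{lem:para} is modeled on Bony's paraproduct \cite{Bony}, with amplitudes in place of frequencies. Its error estimate is of the kind used for the commutators of Rochberg and Weiss \cite{RW}. We have not seen the fixed point step used in this setting.

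For $\alpha<2$, very sparse stable projections \cite{LiKDD} are fast under regularity assumptions on the data. The streaming algorithm of \cite{KNPW} has a much better dependence on $\epsilon$ than Theorem \ref{thm:stable}. However, it succeeds with constant probability, and repeating it for $n$ points multiplies the time by $\log n$. Sampling coordinates at geometrically varying rates, as in Appendix \ref{app:stable}, is a standard device in moment estimation \cite{IW}.

\section{Conclusion}

A constant number of randomized Hadamard transforms reduces dimension as well as a Gaussian matrix does, up to constant factors. This holds for finite sets, for sparse vectors, and for general subsets of the sphere. For every $0<\alpha\le2$ and fixed accuracy, projecting takes nearly linear time, and estimating a distance remains a single selection.

We did not optimize the exponent $1/17$, the number $63$ or the other constants, and the values given by the proof are too large to guide practice. We do not know whether three rounds suffice in Theorem \ref{thm:main}. For $\alpha<2$ our running time is polynomial in $1/\epsilon$, and we do not know whether $O(N\log k)$ is possible there.

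\appendix

\section{Proof of Lemma \ref{lem:net}}\label{app:net}

Write $\nu=\nu_l$ and $y=Hz$. By Cauchy--Schwarz, $\sum_i|z_i|\le A:=2N\nu^{-7}$. If $l>L$, then
\[
\|y\|_\infty\le A/\sqrt N<2e^l\nu^{-2}\le e^{l-1},
\]
so $\phi_l(y)=0$.

Let $l\le L$ and $M=\lceil Ne^{-2l}\nu^{-10}\rceil\le2Ne^{-2l}\nu^{-10}$. The vector $z$ is the mean of a random vector with values in $\{0,\pm Ae_1,\dots,\pm Ae_N\}$. Let $z'$ be the average of $M$ independent copies, and let $y'=Hz'$. The possible values of $z'$ lie in a set that does not depend on $z$, of size at most
\[
\binom{2N+M}{M}\le(3eN/M)^M\le\exp(CNe^{-2l}\nu^{-9}).
\]
Each $y_i'$ has mean $y_i$ and is an average of $M$ independent variables bounded by $A/\sqrt N$. Put $\tau=2e^l\nu^{-2}\ge A/\sqrt{NM}$. Then
\[
\E(y_i'-y_i)^2\le\tau^2,\qquad\PR(|y_i'-y_i|>a)\le2e^{-a^2/(2\tau^2)} .
\]

Suppose $l\ge1$. The coordinates with $|y_i|>e^{l-2}$ form a fraction at most $Ce^{-2l}$. On them, $\E(\phi_l(y_i')-\phi_l(y_i))^2\le4\tau^2$. On any other coordinate $\phi_l(y_i)=0$, and $\phi_l(y_i')\ne0$ requires $|y_i'-y_i|>e^{l-2}$. This has probability at most $2e^{-c\nu^4}\le e^{-2l}\nu^{-4}$. Since $|\phi_l|\le e^{l+1}$, we get
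\[
\E\|\phi_l(y')-\phi_l(y)\|^2\le C\nu^{-4},\qquad\E\,\dens(\phi_l(y'))\le Ce^{-2l}.
\]
For $l=0$ the first bound follows from the Lipschitz property alone, and the second is trivial.

By Markov's inequality, some outcome satisfies both bounds with $3C$ in place of $C$. Let $\mathcal{N}_l$ consist of all the vectors $\phi_l(Hz')$ of density at most $3Ce^{-2l}$. $\Box$

\section{Proof of Lemma \ref{lem:gauss}}\label{app:gauss}

\paragraph{An auxiliary norm.}
For $\kappa>0$ define the norm
\[
\tn{y}_\kappa=\inf_{y=a+b}\big(\kappa^2\|a\|_4^2+\|b\|^2\big)^{1/2}\le\|y\| .
\]
If $\|x\|=1$ and $\dens(x)\le\kappa^4$, then $\|x\|_{4/3}\le\kappa$. So H\"older's inequality gives
\begin{equation}\label{eq:dual}
|\langle x,y\rangle|\le\sqrt2\,\tn{y}_\kappa .
\end{equation}
For a fixed vector $f$, the random vector $Y=HDf$ is symmetric, and its coordinates satisfy $\E Y_i^2=\|f\|^2$ and $\E Y_i^4\le3\|f\|^4$. Hence
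\[
\E\|a+Y\|_4^4\le\|a\|_4^4+6\|a\|^2\|f\|^2+3\|f\|^4\le\big(\|a\|_4^2+3\|f\|^2\big)^2 .
\]
It follows that $\E\tn{y+HDf}_\kappa^2\le\tn{y}_\kappa^2+3\kappa^2\|f\|^2$ for every fixed $y$. As a function of the signs, $\tn{y+HDf}_\kappa$ is convex and $\|f\|_\infty/\sqrt N$-Lipschitz. By (F2),
\begin{equation}\label{eq:step}
\PR\Big(\tn{y+HDf}_\kappa>\big(\tn{y}_\kappa^2+3\kappa^2\|f\|^2\big)^{1/2}+t\Big)\le\exp\Big(-\frac{Nt^2}{8\|f\|_\infty^2}\Big).
\end{equation}
In the rest of this appendix, $\kappa=1/R$.

\paragraph{Discretization.}
Each $\chi_j$ is piecewise linear with integer breakpoints and is constant on $(-\infty,0]$. Therefore
\[
\Delta_j=\sum_lc_{jl}\phi_l,\qquad c_{jl}=\chi_j(l)-\chi_{j+1}(l)\in[0,1].
\]
For each $l$, at most two of the $c_{jl}$ are nonzero. If $c_{jl}\neq0$, then $l<R_{j+2}$, so the vector $z_j$ in (\ref{eq:G}) has density at most $\nu_l^{-14}$.

Let $g\in\mathcal{G}$. Replace each term $\phi_l(Hz_j)$ by its approximation from Lemma \ref{lem:net}. This gives vectors $q_0,\dots,q_L$ with
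\[
\Big\|g-\sum_lq_l\Big\|\le C\sum_l\nu_l^{-2}\le\frac CR,\qquad\|q_l\|_\infty\le Ce^l,\qquad\dens(q_l)\le Ce^{-2l}.
\]
Each $q_l$ belongs to a fixed set of size at most $(\#\mathcal{N}_l)^2$.

\paragraph{Disjoint supports.}
Let $Z_l$ be the set of coordinates where $q_l$ is nonzero and all $q_i$ with $i>l$ vanish. Put $b_l=\lceil2\log\nu_l\rceil$, let $q_i=0$ for $i<0$, and define
\[
g_l=\mathbf{1}_{Z_l}\sum_{i=l-b_l}^{l}q_i .
\]
The $g_l$ have disjoint supports, and $\|g_l\|_\infty\le Ce^l$. The part omitted on $Z_l$ is bounded by $Ce^{l-b_l}$ and has density at most $Ce^{-2l}$. So its norm is at most $C\nu_l^{-2}$, and
\begin{equation}\label{eq:approx}
\Big\|g-\sum_lg_l\Big\|\le C/R .
\end{equation}
The sequence $l-b_l$ is nondecreasing. Hence the tuple $(g_l,\dots,g_L)$ is determined by the $q_i$ with $i\ge l-b_l$. For these $i$ we have $\nu_i\ge\nu_l/2$. So the logarithm of the number of possible tuples $(g_l,\dots,g_L)$ is at most
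\begin{equation}\label{eq:count}
CNe^{-2(l-b_l)}\nu_l^{-9}\le CNe^{-2l}\nu_l^{-5}.
\end{equation}

\paragraph{The union bound.}
Put $\beta_l=\tn{HD\sum_{i\ge l}g_i}_\kappa$ and $\beta_{L+1}=0$. Fix $l$ and a tuple $(g_l,\dots,g_L)$. Condition on the signs outside the support of $g_l$, which fixes $HD\sum_{i>l}g_i$. By (\ref{eq:step}),
\begin{equation}\label{eq:rec}
\beta_l\le\big(\beta_{l+1}^2+3\kappa^2\|g_l\|^2\big)^{1/2}+\nu_l^{-2}
\end{equation}
except with probability $\exp(-cNe^{-2l}\nu_l^{-4})$. Since $\nu_l\ge R_*$ is large, (\ref{eq:count}) allows a union bound over all tuples, at the cost of halving $c$.

If $\nu_l\ge\frac14\log N$, then $Ne^{-2l}\nu_l^{-4}\ge\nu_l^6\ge c\log^6N$, because $l\le L$. Otherwise $Ne^{-2l}\nu_l^{-4}\ge\sqrt N/\log^4N$. Also $L\le\log N$, and $N\ge R_*^{17}$ is large. Thus, with probability at least $1-N^{-12}$, (\ref{eq:rec}) holds for all $l$ and all tuples.

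On this event, downward induction on $l$ gives
\[
\beta_0\le\sqrt3\,\kappa\Big(\sum_l\|g_l\|^2\Big)^{1/2}+\sum_l\nu_l^{-2}.
\]
The supports are disjoint, so $\sum_l\|g_l\|^2=\|\sum_lg_l\|^2$. With (\ref{eq:approx}) we obtain $\tn{HDg}_\kappa\le C(1+\|g\|)/R$. Finally, apply (\ref{eq:dual}) to $\langle DHx,g\rangle=\langle x,HDg\rangle$. $\Box$

\section{Proof of Lemma \ref{lem:para}}\label{app:para}

On the ball all entries are at most $2\sqrt N$. So the sums are finite, and the maps are continuous. The vectors $u-Ku$ and $T_ju$ have norm at most $2$. By Chebyshev's inequality,
\[
\dens(u-Ku)\le4/\lambda^2=(3R)^{-14},\qquad\dens(T_ju)\le4e^{-2R_j}\le(5R_j)^{-14}\quad(j\ge1).
\]
We have $R+R_2=3R$, and $R+R_{j+2}\le5R_j$ for $j\ge1$. Hence $\Pi(u)$ and $\Pi'(v)$ belong to $\mathcal{G}$.

Expand $\langle v,Hu\rangle=\sum_{i,j}\langle\Delta_iv,H\Delta_ju\rangle$, and separate the terms with $j\ge i$ from those with $j<i$. Since $T_0u=Ku+(u-Ku)$, this gives
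\begin{align*}
\langle v,Hu\rangle={}&\langle\Delta_0v,HKu\rangle+\langle\Delta_0v,H(u-Ku)\rangle\\
&+\sum_{i\ge1}\langle\Delta_iv,HT_iu\rangle+\sum_{j\ge0}\langle\Delta_ju,HT_{j+1}v\rangle .
\end{align*}
In every term except the first, we move $\Delta_j$ to the other side of the inner product. The function $\chi_j-\chi_{j+1}$ is $2^{1-j}/R$-Lipschitz. So for nonzero real $a,b$,
\[
|\Delta_j(a)\,b-a\,\Delta_j(b)|\le\frac{2^{1-j}}R\,|ab|\,\big|\log|a/b|\big|\le\frac{2^{1-j}}R\,(a^2+b^2).
\]
The left side vanishes if $ab=0$. Hence $|\langle\Delta_ja,b\rangle-\langle a,\Delta_jb\rangle|\le2^{4-j}/R$ for vectors $a,b$ of norm at most $2$. The total error is at most $64/R$. $\Box$

\section{Proof of Lemma \ref{lem:subg}}\label{app:subg}

Group the factors of $W_r$ as
\[
W_r=H\,\tilde G^{\mathrm T}\,B\,G\,W_{r-63},\qquad G=HB_{11}\,U_{10}B_{10}\cdots U_1B_1 .
\]
Here $B$ and the $B_i$ are sign matrices, each $U_i$ is distributed as $HD_2HD_1H$, and all are independent. The matrix $\tilde G$ is an independent copy of $G$, and $W_0$ is the identity. Each of $G$ and $\tilde G$ contains $31$ Hadamard factors.

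Let $\mathcal{E}$ be the event that all twenty matrices $U_i,\tilde U_i$ satisfy (\ref{eq:up}). For $N\ge20$ its probability is at least $1-20N^{-10}\ge1-N^{-9}$. For smaller $N$, (\ref{eq:up}) always holds if $C\ge2$. Fix such matrices, and fix $W_{r-63}$. The remaining sign matrices are still independent and uniform. It suffices to treat integers $1\le s\le N$ and to obtain failure probability $Ce^{-s}$. Put $\kappa=(s/N)^{1/4}$.

\paragraph{The head becomes small.}
Let $\|x\|=1$, $y=U_{10}B_{10}\cdots U_1B_1x$, and $M=\lceil N(s/N)^{17/40}\rceil\ge s$. Put $x_1=x$. Recursively write $x_i=h_i+f_i$, where $h_i$ is the $M$-head of $x_i$, and put $x_{i+1}=U_iB_ih_i$. Then
\[
y=U_{10}B_{10}h_{10}+\sum_{i=1}^{10}U_{10}B_{10}\cdots U_iB_if_i .
\]
We have $\|h_{i+1}\|\le\rho_M(U_i)\|h_i\|$. So for $w\in\mathcal{S}_s$,
\[
|\langle w,U_{10}B_{10}h_{10}\rangle|\le\prod_{i=1}^{10}\rho_M(U_i)\le C(M/N)^{10/17}\le C\kappa .
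\]
The vector $f_i$ depends only on $B_1,\dots,B_{i-1}$, and $\|f_i\|_\infty\le\sqrt{N/M}$. Apply (F1) to $B_i$. The inner product of $w$ with the $i$th term of the sum exceeds $t$ in absolute value with probability at most $2e^{-Mt^2/2}$. Take
\[
t=C\sqrt{s\log(eN/s)/M}\le C(s/N)^{23/80}\sqrt{\log(eN/s)}\le C'\kappa ,
\]
and a union bound over $i$ and $w\in\mathcal{S}_s$. By (F3), the $s$-head $h$ of $y$ satisfies $\|h\|\le C\kappa$, except with probability $e^{-s}$.

\paragraph{The rest has a bounded fourth moment.}
Suppose $\|h\|\le C\kappa$. Then $f=y-h$ has $\|f\|\le1$ and $\|f\|_\infty\le C\kappa\sqrt{N/s}$. By (\ref{eq:step}), $\tn{HB_{11}f}_\kappa\le C\kappa$ except with probability $e^{-s}$. Also $\tn{HB_{11}h}_\kappa\le\|h\|$. So, with probability at least $1-2e^{-s}$,
\begin{equation}\label{eq:split}
Gx=a+b,\qquad\|a\|_4\le C,\quad\|b\|\le C\kappa .
\end{equation}

\paragraph{The two halves.}
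We have $\langle w,W_rx\rangle=\langle\tilde z,Bz\rangle$, where $z=GW_{r-63}x$ and $\tilde z=\tilde GHw$. Except with probability $4e^{-s}$, both split as in (\ref{eq:split}), say $z=a+b$ and $\tilde z=\tilde a+\tilde b$. In each coordinate,
\[
|z_i\tilde z_i|\le(a_i^2+\tilde a_i^2)+(b_i^2+\tilde b_i^2).
\]
Thus $z\tilde z=p+p'$ with $\|p\|\le C$ and $\|p'\|_1\le C\kappa^2$, where $p$ and $p'$ do not depend on $B$. The contribution of $p'$ to $\langle\tilde z,Bz\rangle$ is at most $C\kappa^2=C\sqrt{s/N}$. By (F1), so is the contribution of $p$, except with probability $e^{-s}$. $\Box$

\section{Proof of Lemma \ref{lem:sample}}\label{app:sample}

Constants here may depend on $C_0$. Fix a set $J$ of $m$ coordinates. Apply the hypothesis to nets of the $j$-sparse unit vectors on $J$, for each $j\le m$, allowing failure probability $2^{-j}e^{-s}$. With probability at least $1-e^{-s}$, for all $j\le m$,
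\begin{equation}\label{eq:order}
\text{the $j$ largest $Y_i^2$ with $i\in J$ have sum at most }C\big(j\log(em/j)+s\big).
\end{equation}
Since $I$ is independent of $Y$, we may assume (\ref{eq:order}) both for $J=I$ and for $J=\{1,\dots,N\}$. If $s\ge k$, the case $J=I$, $j=k$ proves the lemma.

Let $s<k$, $\tau=\sqrt{k/s}$ and $X_i=\min\{Y_i^2,\tau\}$. For both choices of $J$ we have $s\le m/\tau^2$, and so
\begin{equation}\label{eq:excess}
\frac1m\sum_{i\in J}(Y_i^2-X_i)\le\frac{Cs}m+\max_{0<u\le1}\big(Cu\log(e/u)-u\tau\big)\le\frac{C'}\tau .
\end{equation}
By (\ref{eq:order}), the $j$th largest $X_i$ is at most $C\log(eN/j)+\min\{Cs/j,\tau\}$. Hence
\[
\sum_{i=1}^NX_i^2\le CN+Cs\tau\le C'N .
\]
This last bound is an event depending on $Y$ alone. Condition on such a $Y$. Bernstein's inequality holds for sampling without replacement \cite[Theorem 4]{Hoeffding}. It gives, except with probability $2e^{-s}$,
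\[
\Big|\frac1k\sum_{i\in I}X_i-\frac1N\sum_{i=1}^NX_i\Big|\le C\sqrt{\frac sk}+C\,\frac{\tau s}k=\frac{2C}\tau .
\]
Combine this with both cases of (\ref{eq:excess}) and with $\|Y\|=1$. $\Box$

\section{Proofs of Corollaries \ref{cor:gordon} and \ref{cor:logk}}\label{app:cor}

\paragraph{Corollary \ref{cor:gordon}.}
We follow \cite{LMPV}, working conditionally on $\mathcal{E}$. For Euclidean unit vectors $x,y$ we claim that
\begin{equation}\label{eq:inc}
\PR\big(\big|\,|\Phi x|-|\Phi y|\,\big|>t|x-y|\big)\le6e^{-ckt^2}.
\end{equation}
We may assume $x\ne\pm y$. Let $a,b$ be the unit vectors along $x-y$ and $x+y$; they are orthogonal. For $t>2$, (\ref{eq:inc}) follows from the triangle inequality and Theorem \ref{thm:main} applied to $a$. For $t\le2$, apply that theorem to $(a\pm b)/\sqrt2$ and to $x$. Except with probability $6e^{-ckt^2}$, we get $|\Phi a\cdot\Phi b|\le t/4$ and $|\Phi x|\ge\frac12$. Now (\ref{eq:inc}) follows from
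\[
|\Phi x|^2-|\Phi y|^2=|x-y|\,|x+y|\;\Phi a\cdot\Phi b .
\]

Talagrand's comparison theorem \cite[Sections 8.5--8.6]{Ver} states the following. If a process satisfies $\PR(|X_x-X_y|>u|x-y|)\le2e^{-cu^2}$ for all $u>0$, then
\[
\sup_{x,y\in\mathcal{X}}|X_x-X_y|\le C\big(\gamma(\mathcal{X})+u\,\mathrm{diam}\,\mathcal{X}\big)
\]
with probability at least $1-2e^{-u^2}$. Apply it to $X_x=\sqrt k\,|\Phi x|$, and use Theorem \ref{thm:main} at one point of $\mathcal{X}$. $\Box$

\paragraph{Corollary \ref{cor:logk}.}
We use independent matrices of the form (\ref{eq:Phi}) with $r=63$, each conditioned on its event $\mathcal{E}$. At stage $i=1,2,\dots$ the current dimension is $N_i=2^{1-i}N$. Let $m_i$ be the least power of two with $m_i\ge2^ik$. If $m_i<N_i$, split the vector into blocks of length $m_i$ and apply one $\frac{m_i}2\times m_i$ matrix to every block. Otherwise apply a $k\times N_i$ matrix and stop. The total cost is $O(\sum_iN_i\log m_i)=O(N\log k)$.

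A halving stage multiplies the squared norm by some factor $1+\theta_i$, where $\theta_i$ is a convex combination of the relative errors on the blocks. Each such error lies in $[-1,1]$. By Theorem \ref{thm:main} and Minkowski's inequality, $(\E|\theta_i|^p)^{1/p}\le C\sqrt{p/m_i}$ for all $p\ge1$. So $\sum_i|\theta_i|$ has $L_p$ norm at most $C\sqrt{p/k}$, and it exceeds $\epsilon/4$ with probability at most $2e^{-ck\epsilon^2}$. Apply Theorem \ref{thm:main} to the last stage with $t=\epsilon/4$, and adjust $c$. $\Box$

\section{Proof of Theorem \ref{thm:stable}}\label{app:stable}

Let $T\ge1$ and $\theta,\zeta\in(0,\frac12)$ be parameters, chosen at the end. We construct $\xi$ so that $\E\exp(\sqrt{-1}\,\xi\cdot x)$ is close to $\exp(-d_{(\alpha)}(x))$ whenever $d_{(\alpha)}(x)\le T^\alpha$. Such an $x$ has $|x|\le T$. Write $x_A$ for the restriction of $x$ to a set $A$ of coordinates.

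If $\alpha=2$, put $J=h_1=1$, let $A_1$ be the set of all coordinates, and go to Step 3.

\paragraph{Step 1: random subsets.}
Let $f(t,u)=1-\exp(-a_\alpha t^2u^{-2/\alpha})$. By scaling, we can choose $a_\alpha$ so that $\int_0^\infty f(t,u)\,du=|t|^\alpha$. Define
\[
u_0=\theta/N,\qquad p_j=\theta\min\{1,u_{j-1}\},\qquad u_j=u_{j-1}+p_j,\qquad h_j=a_\alpha u_j^{-2/\alpha}.
\]
Stop at the first $J$ with $u_J\ge1/\theta$. Then $J\le C\theta^{-2}\log4N$. Since $f$ decreases in $u$ and $u_j\le(1+\theta)u_{j-1}$,
\[
\frac{|t|^\alpha}{1+\theta}-\frac\theta N-C_\alpha t^2\theta^{2/\alpha-1}\le\sum_{j=1}^Jp_jf(t,u_j)\le|t|^\alpha .
\]
Let $A_j$ contain each coordinate independently with probability $p_j$. For numbers $b_i\in[0,1]$ we have $|\prod(1-b_i)-e^{-\sum b_i}|\le\sum b_i^2$. Hence, with $\mu=\min\{1,2/\alpha-1\}$,
\begin{equation}\label{eq:laplace}
\prod_j\E e^{-h_j|x_{A_j}|^2}=\prod_{i,j}\big(1-p_jf(x_i,u_j)\big)=e^{-d_{(\alpha)}(x)}+O_\alpha(T^2\theta^\mu).
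\end{equation}

\paragraph{Step 2: short lists of subsets.}
Fix $j$, and write $p=p_j$ and $z=\sqrt{h_j}\,x$. We will have $a_\alpha^{\alpha/2}\theta T^\alpha\le1$, which gives $\sum_i|z_i|^\alpha\le1/p$.

Define $\tau$ by $\tau^{2-\alpha}=\zeta$. Round $e^{-z_i^2}$ to $1$ if $|z_i|\le\tau$, and down to a multiple of $\tau^2$ otherwise. The rounding errors sum to at most $\sum_i\min\{z_i^2,\tau^2\}\le\zeta/p$. So, for any random set $A$ that contains each coordinate with probability at most $2p$, rounding changes $\E\prod_{i\in A}e^{-z_i^2}$ by at most $2\zeta$.

At most $s=1/(p\tau^\alpha)$ rounded entries differ from $1$. Hence there are at most $(3N/\tau^2)^s$ rounded vectors. Draw $M=\lceil C\zeta^{-2}s\log(3N/\tau^2)\rceil$ independent copies of $A_j$. By the Chernoff and Hoeffding bounds, with positive probability both of the following hold:
\begin{itemize}
\item Every coordinate lies in at most $2pM$ of the sets.
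\item For every rounded vector, the average of the product over the $M$ sets is within $\zeta$ of its expectation.
\end{itemize}
Fix such a list, and from now on let $A_j$ be a uniform member of it. This changes the $j$th factor on the left of (\ref{eq:laplace}) by at most $5\zeta$. The sets in the list have total size at most $2pMN\le N(\zeta^{-1}\log4N)^{C_\alpha}$.

\paragraph{Step 3: a table for each subset.}
Let $A$ be a listed set of size $m\ge1$; empty sets contribute zero. Let $N'$ be the least power of two with $N'\ge m\zeta^{-4}$, and regard $\mathbb{R}^A$ as a coordinate subspace of $\mathbb{R}^{N'}$. Apply Lemma \ref{lem:subg} in dimension $N'$, with a union bound over the nets (F3). Some realization $W_A$ of $W_{63}$ has
\[
\rho_m(W_A)\le C\sqrt{(m/N')\log(eN'/m)}\le C\zeta .
\]
Fix it. For $z\in\mathbb{R}^A$ with $|z|=1$, the $m$ largest squared entries of $W_Az$ sum to at most $C\zeta^2$. The others are at most $1/m$.

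Let $Q_Az$ consist of $b=\lceil\zeta^{-6}\rceil$ independently and uniformly sampled entries of $W_Az$, multiplied by $\sqrt{N'/b}$. Then $\E|Q_Az|^2=1$. The large entries contribute at most $C\zeta^2$ to this mean. The contribution of the others has variance at most $N'/(mb)\le2\zeta^2$. So $\E\big|\,|Q_Az|^2-1\big|\le C\zeta$.

For $a,v\ge0$ we have $|e^{-av}-e^{-a}|\le2|v-1|$. Therefore
\[
\big|\E e^{-h_j|Q_Ax_A|^2}-e^{-h_j|x_A|^2}\big|\le C\zeta\qquad\text{for all }x .
\]

\paragraph{Step 4: the projection.}
With independent choices for each $j$, and independent standard Gaussian vectors $Z_j\in\mathbb{R}^b$, define $\xi$ by
\[
\xi\cdot x=\sum_{j=1}^J\sqrt{2h_j}\ Z_j\cdot Q_{A_j}x_{A_j}.
\]
Integrating out the $Z_j$ and using Steps 1--3, we get, for $d_{(\alpha)}(x)\le T^\alpha$,
\[
\Big|\E e^{\sqrt{-1}\,\xi\cdot x}-e^{-d_{(\alpha)}(x)}\Big|\le C_\alpha T^2\theta^\mu+CJ\zeta .
\]
The first term is absent when $\alpha=2$. Choose $\theta=c_\alpha T^{-5/\mu}$ if $\alpha<2$, and $\zeta=c/(JT^3)$. Then the right side is at most $T^{-3}$, and the condition on $\theta$ in Step 2 holds.

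By homogeneity, assume $d_{(\alpha)}(x)=1$. The characteristic functions of $\xi\cdot x$ and $S(\alpha,1)$ then differ by at most $T^{-3}$ on $[-T,T]$. Let $0\le\psi\le1$ be a trapezoidal function supported in $[-2T,2T]$ with slopes $\pm\sqrt T$. Its Fourier transform at $t$ is bounded by $\min\{4T,4\sqrt T/t^2\}$. By Fourier inversion, the expectations of $\psi$ under the two laws differ by at most $CT^{-1/2}$.

The law $S(\alpha,1)$ has a bounded density, and it has mass at most $C_\alpha T^{-\alpha}$ outside $[-T,T]$. So the two distribution functions differ by at most $C_\alpha(T^{-1/2}+T^{-\alpha})$. Taking $T=(C_\alpha/\eta)^{\max\{2,1/\alpha\}}$ proves the first property.

To apply $k$ copies of $\xi$ to $x$, first compute $W_Ax_A$ for every nonempty listed set. Each projection then reads $Jb$ entries of these tables. All of $J$, $b$ and $1/\zeta$ are at most $(\eta^{-1}\log4N)^{C_\alpha}$. Together with the size bound of Step 2, this proves the second property. $\Box$

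\end{document}
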